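\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Cay}{\mathrm{Cay}}

\title{Cayley Hypergraph Sparsification and Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Cayley graph on a group of order $N$ has a sparsifier with $\mathrm{polylog}(N)$ reweighted generators (Hsieh, Lee, Mohanty, Putterman, and Zhang; Basu, Kothari, Liu, and Meka). Ordinary hypergraphs sparsify almost as well as graphs, so one might expect the same of \emph{Cayley hypergraphs}.

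We show that the answer is instead governed by locally decodable codes. Consider Cayley hypergraphs of constant rank $k$ with polynomially bounded weights, and fix $\eps$. On every group, the number of generators needed to preserve all cuts within a factor $1+\eps$ is at most $\mathrm{polylog}(N)$ times the largest message length of a $2\lfloor k/2\rfloor$-query code with advantage $\Omega(\eps)$ whose decoder reads a random translate of a fixed tuple. Conversely, such codes give hypergraphs that cannot be sparsified, on groups larger by a constant factor. Polylogarithmic sparsification of Cayley graphs is the two-query case. For every $k$ we obtain cut sparsifiers with $\wt O(N^{1-1/\lfloor k/2\rfloor})$ generators.

We also locate, unconditionally, the point at which polylogarithmic size fails. For arbitrarily small error, it is possible on all groups for cuts exactly when $k\le3$, and for spectral sparsification exactly when $k=2$. For cuts at rank four there is a sharp threshold: every approximation factor above $4/3$ can be achieved with polylogarithmic size on every group, and no factor below $4/3$ can, even on cyclic groups.
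\end{abstract}

\section{Introduction}

A sparsifier replaces a graph by a small reweighted subgraph with nearly the same cuts \cite{BK96} or nearly the same Laplacian \cite{BSS09}. For a Cayley graph, Khanna, Putterman, and Sudan \cite{KPS24} proposed keeping or discarding whole generators, so that the sparsifier inherits the symmetry and the short description of the input. They showed that very few generators suffice over $\F_2^n$. Hsieh, Lee, Mohanty, Putterman, and Zhang \cite{HLMPZ25}, and independently Basu, Kothari, Liu, and Meka \cite{BKLM25}, proved that $\mathrm{polylog}|G|/\eps^2$ generators suffice over every finite group $G$. An optimal bound for abelian groups followed in \cite{BKMT26}.

Without symmetry, sparsification extends from graphs to hypergraphs at little cost \cite{KK15,CKN20}. This paper studies the same step in the presence of symmetry. Throughout, $G$ is a group of order $N\ge3$ and the rank $k\ge2$ is a constant.

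\begin{definition}
A \emph{Cayley hypergraph} $H=\Cay(G,S,w)$ of rank $k$ is given by a set $S\subseteq G^k$ of \emph{generators} with positive weights $w_T$. The generator $T=(t_1,\dots,t_k)$ contributes the hyperedges $gT=(gt_1,\dots,gt_k)$ for all $g\in G$. Given a cost function $\Psi$ of $k$ variables, the \emph{energy} of a function $f$ on $G$ is
\[
\cE_H(f)=\sum_{T\in S}w_T\,\cE_T(f),\qquad\text{where}\qquad
\cE_T(f)=\E_{g\in G}\,\Psi\big(f(gt_1),\dots,f(gt_k)\big).
\]
An \emph{$\alpha$-sparsifier} of $H$ is a hypergraph $\wt H=\Cay(G,\wt S,\wt w)$ with $\wt S\subseteq S$ such that $\alpha^{-1}\cE_H(f)\le\cE_{\wt H}(f)\le\alpha\,\cE_H(f)$ for all $f$. Its \emph{size} is $|\wt S|$.
\end{definition}

We consider two kinds of cost, and assign each an \emph{order} $q\in\{2,\dots,k\}$.
\begin{itemize}
\item A \emph{splitting function} (compare \cite{VBK22}) is a map $\Psi:\{0,1\}^k\to\R_{\ge0}$ that vanishes exactly on the two constant strings. Here $f$ is $\{0,1\}$-valued, and $q$ is the degree of $\Psi$ as a multilinear polynomial. The usual \emph{cut} cost $1-\prod_a x_a-\prod_a(1-x_a)$ has order $2\lfloor k/2\rfloor$.
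\item The \emph{spectral} cost \cite{SY19} is $\Psi(x)=(\max_a x_a-\min_a x_a)^2$. Here $f$ is real-valued and $q=k$.
\end{itemize}
For $k=2$ we recover cut and spectral sparsification of Cayley graphs. For larger $k$, each generator contributes a symmetric submodular cut function, so \cite{JLLS23} gives cut sparsifiers with $\wt O(N/\eps^2)$ generators. That bound makes no use of the group, and it is exponentially worse than the bound for graphs. We therefore ask:

\begin{quote}
\emph{How much does symmetry help in sparsifying hypergraphs?}
\end{quote}

\subsection{Our Results}

The answer involves the group-invariant form of the smooth locally decodable codes of Katz and Trevisan \cite{KT00}. We allow a randomized encoder.

\begin{definition}
Tuples $T_1,\dots,T_K\in G^q$ form a \emph{$q$-query Cayley code with advantage $\delta$} if, for every message $b\in\{\pm1\}^K$, there is a joint distribution of tables $F_1,\dots,F_q:G\to\{\pm1\}$ such that
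\[
b_i\cdot\E_F\,\E_{g\in G}\prod_{a=1}^q F_a(gt_{i,a})\ge\delta\qquad\text{for all }i\in[K].
\]
For $0<\delta\le1$, let $\Lambda_q(G,\delta)\ge1$ be the largest possible $K$.
\end{definition}

Hadamard codes and the matching vector codes of \cite{Yek08,Efr12} are decoded in this way. Our main theorem says that such codes are the only obstruction to sparsification. Below, weights are \emph{polynomially bounded} if they lie in $[1,N^{O(1)}]$. Constants may depend on $k$, on $\Psi$, and on this exponent.

\begin{theorem}\label{thm:upper}
Let $H$ be a Cayley hypergraph of rank $k$ with polynomially bounded weights over any finite group $G$, and let $\eps\in(0,1)$. Then $H$ has a $(1+\eps)$-sparsifier of size
\begin{enumerate}
\item $O\big(\Lambda_q(G,c\eps)\cdot\log^6N/\eps^2\big)$ for a splitting function of order $q$;
\item $O_\eps\big(\Lambda_k(G,c_\eps/\log N)\cdot\log^7N\big)$ for the spectral cost.
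\end{enumerate}
Here $c,c_\eps>0$ are constants. Given an upper bound on the relevant $\Lambda$, a sparsifier of the corresponding size can be found in randomized $\mathrm{poly}(N)$ time.
\end{theorem}

Each code is also an obstruction, once the group is enlarged by a constant factor.

\begin{theorem}\label{thm:converse}
Let $\Psi$ be a splitting function or the spectral cost, of order $q$. There are a finite group $R$ and a constant $C$ with the following property. For every $G$ and every $0<\eps\le1/C$, there is an unweighted Cayley hypergraph over $G\times R$ whose $(1+\eps)$-sparsifiers all have size at least $\frac12\Lambda_q(G,C\eps)$.
\end{theorem}

Two-query codes have exponential length \cite{KdW04}, while three-query codes need not \cite{Efr12}. The two theorems transfer this divide to sparsification.

\begin{corollary}\label{cor:main}
Let $\Psi$ be a splitting function or the spectral cost, of order $q$, and consider Cayley hypergraphs with polynomially bounded weights.
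\begin{enumerate}
\item For every fixed $\eps$, there are $(1+\eps)$-sparsifiers of size $N^{1-1/\lceil q/2\rceil}\,\mathrm{polylog}(N)$ on every group. For $q=2$ this is polylogarithmic.
\item If $q\ge3$, then for some fixed $\eps>0$ and infinitely many groups, $(1+\eps)$-sparsifiers can require size $\exp\big(\Omega((\log\log N)^2/\log\log\log N)\big)=(\log N)^{\omega(1)}$.
\item For a splitting function, size $N^{o(1)}$ suffices on all groups for every fixed $\eps$ if and only if $\max_{|G|=N}\Lambda_q(G,\delta)=N^{o(1)}$ for every fixed $\delta$.
\end{enumerate}
\end{corollary}

One can still hope for polylogarithmic size with a larger approximation factor. Replacing each hyperedge by a clique achieves this. Our last result shows that at rank four the resulting factor cannot be improved, and that the factor must grow polynomially with the rank.

\begin{theorem}\label{thm:threshold}
Consider the cut cost, with $k$ and $\alpha\ge1$ fixed.
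\begin{enumerate}
\item If $\alpha>\lfloor k^2/4\rfloor/(k-1)$, every Cayley hypergraph of rank $k$ with polynomially bounded weights has an $\alpha$-sparsifier of size $\mathrm{polylog}(N)$.
\item If $k=4^r$ and $\alpha<8^r/(7^r-1)$, then for all large $N$ there is an unweighted Cayley hypergraph of rank $k$ over $\Z_N$ whose $\alpha$-sparsifiers all have size
\[
\exp\big(\Omega((\log\log N)^2/\log\log\log N)\big).
\]
\end{enumerate}
For $k=4$ both thresholds equal $4/3$. The second threshold always exceeds $k^{1/11}$.
\end{theorem}

\begin{remark}[What is not settled]
We do not determine the growth of $\Lambda_q$ for $q\ge3$. The gap between the first two parts of Corollary~\ref{cor:main} is inherited from coding theory. Theorem~\ref{thm:converse} applies to Cayley codes, and we do not know whether an arbitrary locally decodable code can be put in this form. For the spectral cost, the advantages in our two theorems differ by a factor of $\log N$. We also do not determine the threshold in Theorem~\ref{thm:threshold} for $k\ge5$.
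\end{remark}

\paragraph{Related work.}
The closest earlier work on the coding side is by Bri\"et, Dvir, and Gopi \cite{BDG19}. They showed that locally decodable codes correspond to distributions over smooth functions whose sample means converge slowly, and applied this to pseudorandomness of hypergraphs. The link between sampling and codes is theirs. It concerns \emph{additive} error and independent samples from a given distribution. A sparsifier must preserve every cut to \emph{relative} error, however small the cut is, and a lower bound for sparsifiers must handle every choice of weights.

\subsection{Technical Overview}

As in \cite{HLMPZ25}, we sample generators according to their importance, the largest share of the energy that they can carry. The subset-product argument of \cite{HLMPZ25,BKLM25} adapts to hypergraphs and shows that the importances sum to $\mathrm{polylog}(N)$. For graphs, a matrix Chernoff bound now finishes the proof. Hypergraph energies are not quadratic forms, so we use a union bound instead. This requires a small net, in relative error, for the vectors $(\cE_T(f))_T$.

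\paragraph{From small cuts to codes.}
If no large code exists, the correlations $\E_g\prod_aF_a(gt_a)$ have a small additive net. Such a net seems useless for a set that cuts only a tiny fraction of the hyperedges. The group lets us magnify such a set: we add up a Poisson number of its random left translates. This keeps the group and the tuples unchanged, and turns a tiny quantity $\psi$ into the correlation $e^{-\tau\psi}$, where $\tau$ is the Poisson rate. Additive estimates at $O(\log N)$ rates then determine $\psi$ to relative error. The use of many rates resembles the Hamming distance sketches of \cite{KOR00}.

\paragraph{The factor $4/3$.}
A random four-bit string of even parity is nonconstant with probability $3/4$, and a string of odd parity is always nonconstant. We construct superpolylogarithmically many parallelograms whose parities can be prescribed independently, on almost all of their translates. A small sparsifier cannot tell whether the discarded parallelograms are all even or all odd. The usual binary matching vector codes only distinguish an even parity from an unbiased one, which loses the sharp constant, so we use a variant.

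\section{Cayley Hypergraph Sparsification}

This section proves Theorem~\ref{thm:upper}. We discard generators whose entries are all equal, since their energy is zero. We write $f(gT)$ for $(f(gt_1),\dots,f(gt_k))$.

\subsection{Bounding the Total Importance}

The following lemma combines the subset products of \cite{BS84,HLMPZ25} with repeated peeling, as in the spanner-based sparsifiers of \cite{KX16}.

\begin{lemma}\label{lem:imp}
In $\mathrm{poly}(N)$ time one can compute numbers $\sigma_T\in[N^{-k},1]$ with $\sum_{T\in S}\sigma_T=O(\log^3N)$ such that $w_T\cE_T(f)\le\sigma_T\cE_H(f)$ for all $T$ and $f$.
\end{lemma}

\begin{proof}
Let $\ell(s)=(\E_g(f(g)-f(gs))^2)^{1/2}$. Then $\ell(s^{-1})=\ell(s)$ and $\ell(ss')\le\ell(s)+\ell(s')$. Both kinds of cost are within constant factors of $\sum_a(x_a-x_1)^2$, so
\begin{equation}\label{eq:star}
\cE_T(f)=\Theta\Big(\sum_a\ell(t_1^{-1}t_a)^2\Big).
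\end{equation}

We remove generators in rounds that do not depend on $f$. A round starts with $B=\{1\}$ and scans the remaining generators in order of nonincreasing weight. For each $T$ it examines the elements $s=t_1^{-1}t_a$. Whenever $s\notin B^{-1}B$, it \emph{selects} $s$, \emph{marks} $T$, and replaces $B$ by $B\cup Bs$. The marked generators are removed at the end of the round. Each selection doubles $|B|$, so a round makes at least one and at most $L=\log_2N$ selections.

Suppose $T$ survives a round. Each of its elements $s$ lay in $B^{-1}B$ when it was examined. Hence $\ell(s)\le2\sum_{s'}\ell(s')$, where $s'$ ranges over the earlier selections of that round. These came from generators of weight at least $w_T$. By Cauchy--Schwarz and \eqref{eq:star},
\[
w_T\cE_T(f)\le C_0L\sum_{T'\text{ marked in the round}}w_{T'}\cE_{T'}(f)
\]
for a constant $C_0\ge1$. If $T$ is removed in round $r$, summing over earlier rounds gives $(r-1)w_T\cE_T(f)\le C_0L\,\cE_H(f)$. We may thus take $\sigma_T=\min\{1,2C_0L/r\}$. There are at most $N^k$ rounds, so $\sum_T\sigma_T\le2C_0L^2\sum_{r\le N^k}1/r=O(\log^3N)$.
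\end{proof}

\subsection{Codes and Additive Nets}

For a list $T_1,\dots,T_m\in G^q$, let the \emph{correlation body} $\cK\subseteq[-1,1]^m$ be the convex hull of the vectors
\[
\Big(\E_g\prod_{a=1}^qF_a(gt_{i,a})\Big)_{i\in[m]},\qquad F_1,\dots,F_q:G\to\{\pm1\}.
\]
Negating $F_1$ shows that $\cK=-\cK$. By independent rounding, $\cK$ also contains the vectors given by $[-1,1]$-valued tables.

We say that $\cK$ \emph{$\delta$-shatters} $I\subseteq[m]$ if there are thresholds $\theta_i$ such that every $b\in\{\pm1\}^I$ has a witness $y^b\in\cK$ with $b_i(y^b_i-\theta_i)\ge\delta$ for all $i\in I$.

\begin{claim}\label{clm:cube}
The following are equivalent: (a) $\cK$ $\delta$-shatters $I$; (b) the tuples indexed by $I$ form a Cayley code with advantage $\delta$; (c) the projection of $\cK$ to $I$ contains $[-\delta,\delta]^I$.
\end{claim}

\begin{proof}
Given (a), the point $(y^b-y^{-b})/2\in\cK$ is a mixture of tables that encodes $b$, which gives (b). Given (b) and $z\in\R^I$, the encoding of the signs of $z$ gives $y\in\cK$ with $\sum_{i\in I}z_iy_i\ge\delta\|z\|_1$. So no hyperplane separates a point of the cube from the projection, which gives (c). Finally, (c) gives (a) with thresholds zero.
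\end{proof}

We use two published results.

\begin{theorem}[\cite{ABCH97}; see also {\cite[Chapter 12]{AB99}}]\label{thm:cover}
Let $0<\delta\le1$ and $d\ge1$. If a subset of $[-1,1]^m$ $\delta$-shatters no set of more than $d$ coordinates, then it can be covered by $\exp(O(d\log^2(2m/\delta)))$ balls of radius $4\delta$ in $\ell_\infty$.
\end{theorem}

\begin{theorem}[\cite{BG20}]\label{thm:width}
Let $P_1,\dots,P_K$ be multilinear polynomials of degree at most $q$ in $n$ variables, with coefficients in $\{0,1\}$. Suppose each variable appears in at most one monomial of each $P_i$. For independent standard Gaussians $\gamma_i$,
\[
\E\max_{x\in\{0,1\}^n}\sum_i\gamma_iP_i(x)\le O_q\Big(n\sqrt{K\,n^{1-1/\lceil q/2\rceil}\log n}\Big).
\]
\end{theorem}

For a Cayley code with $K$ tuples and advantage $\delta$, we have $\E\max_{y\in\cK}\langle\gamma,y\rangle\ge\delta K\sqrt{2/\pi}$. Write the $qN$ table entries as $2x-1$ with $x\in\{0,1\}$. Then $Ny$ is a fixed linear combination of $2^q$ polynomial maps to which Theorem~\ref{thm:width} applies. Comparing the two estimates gives the standard bound
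\begin{equation}\label{eq:ldc}
\Lambda_q(G,\delta)\le O\big(\delta^{-2}N^{1-1/\lceil q/2\rceil}\log N\big).
\end{equation}

\subsection{From Additive to Relative Error}

For $\lambda\in\R^k$ and $f:G\to\R$, define the complex number
\[
\psi_T^\lambda(f)=\E_g\big[1-e^{\mathrm i\langle\lambda,f(gT)\rangle}\big].
\]
The next lemma is the key step.

\begin{lemma}\label{lem:net}
Let $\lambda$ have at most $q$ nonzero entries, let $0<\delta\le1$, and let $M\ge2$. The functions $f:G\to\R$ can be partitioned into
\[
\exp\Big(O\big(\Lambda_q(G,2^{-q-9}\delta)\cdot\log M\cdot\log^2(N/\delta)\big)\Big)
\]
classes so that any $f,f'$ in the same class satisfy
\[
|\psi_T^\lambda(f)-\psi_T^\lambda(f')|\le\delta\big(|\psi_T^\lambda(f)|+1/M\big)\qquad\text{for all }T\in G^k.
\]
\end{lemma}

\begin{proof}
Fix a set $U\subseteq[k]$ of size $q$ containing the support of $\lambda$. Let $\cK$ be the correlation body of the list $(T|_U)_{T\in G^k}$.

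\paragraph{Magnifying $f$.}
Let $n$ be Poisson with mean $\tau$, let $h_1,\dots,h_n\in G$ be independent and uniform, and set $X(g)=\sum_{j\le n}f(h_jg)$. For each fixed $g$ the elements $h_jg$ are independent and uniform. Therefore
\[
\E_X\E_g\prod_{a\in U}e^{\mathrm i\lambda_aX(gt_a)}=\E_n\big(1-\psi_T^\lambda(f)\big)^n=e^{-\tau\psi_T^\lambda(f)}.
\]
Split each of the $q$ tables $e^{\mathrm i\lambda_aX}$ into its real and imaginary parts and expand the product. This shows that the real and imaginary parts of the vector $(e^{-\tau\psi_T^\lambda(f)})_T$ both lie in $2^q\cK$.

\paragraph{Defining the classes.}
Let $\delta'=2^{-q-9}\delta$. By Claim~\ref{clm:cube} and Theorem~\ref{thm:cover}, we can partition $2^q\cK$ into $\exp(O(\Lambda_q(G,\delta')\log^2(N/\delta)))$ cells of $\ell_\infty$-diameter at most $2^{q+3}\delta'$. Classify $f$ by the cells containing these two vectors, for every power of two $\tau\in[1/4,M]$. The number of classes is as stated.

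\paragraph{Recovering $\psi$.}
Take $f,f'$ in one class, fix $T$, and write $\psi,\psi'$ for the two values. At each of our rates, $|e^{-\tau\psi}-e^{-\tau\psi'}|\le2^{q+4}\delta'\le\delta/24$. Let $\mu=\max\{|\psi|,|\psi'|,1/M\}\le2$. One of our rates satisfies $1/4<\tau\mu\le1/2$.

On the disc $|z|\le1/2$, the derivative of $e^{-z}$ is within $\sqrt e-1<2/3$ of $-1$. Hence $|e^{-z}-e^{-z'}|\ge|z-z'|/3$ on this disc, and
\[
|\psi-\psi'|\le\frac{3}{\tau}\cdot\frac{\delta}{24}\le\frac{\delta\mu}{2}\le\frac\delta2\big(|\psi|+|\psi-\psi'|+1/M\big).
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Expanding the Energies}

Functions with $\cE_H(f)=0$ are preserved by every reweighting. For a splitting function, let $\cF$ be the set of the remaining Boolean functions. For the spectral cost, homogeneity lets us take $\cF=\{f:\cE_H(f)=1\}$. In both cases $\cE_H(f)=\Omega(1/N)$ on $\cF$. We can therefore fix $\zeta=N^{-O(1)}$ such that
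\begin{equation}\label{eq:zeta}
\zeta N^k\sum_{T\in S}w_T\le\cE_H(f)\qquad\text{for all }f\in\cF.
\end{equation}

\begin{lemma}\label{lem:expand}
For $0<\eta<1/2$ there are $B\ge1$, coefficients $c_1,\dots,c_n\in\mathbb C$, and vectors $\lambda^1,\dots,\lambda^n\in\R^k$ with at most $q$ nonzero entries each, such that for all $f\in\cF$ and $T\in S$,
\[
\Big|\cE_T(f)-\sum_jc_j\psi_T^{\lambda^j}(f)\Big|\le\eta\big(\cE_T(f)+\zeta\big),
\qquad
\sum_j|c_j|\,|\psi_T^{\lambda^j}(f)|\le B\,\cE_T(f).
\]
For a splitting function, $n$, $B$, and $\sum_j|c_j|$ are $O(1)$. For the spectral cost, $n$ and $B$ are $O_\eta(\log N)$ and $\sum_j|c_j|=O_\eta(N^{O(1)})$.
\end{lemma}

\begin{proof}
We treat the two kinds of cost separately.

\paragraph{Splitting functions.}
Write $\Psi(x)=\sum_{1\le|U|\le q}a_U\prod_{j\in U}x_j$. Then $\sum_Ua_U=\Psi(1,\dots,1)=0$. All coordinates of $f(gT)$ have the same mean, so
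\[
\cE_T(f)=\sum_Ua_U\,\E_g\Psi_U(f(gT)),\qquad\text{where }\Psi_U(x)=\prod_{j\in U}x_j-x_{\min U}.
\]
The differences $(x_j-x_{\min U})_{j\in U}$, taken modulo $3$, determine the Boolean string $x|_U$ unless they are all zero. In that case $\Psi_U(x)=0$. Fourier expansion over $\Z_3^{|U|-1}$ thus writes $\Psi_U$ exactly as a linear combination of functions $1-e^{\mathrm i\langle\lambda,x\rangle}$, with $\lambda$ supported on $U$ and $\sum_a\lambda_a=0$. Each such function vanishes on constant strings. Hence $|\psi_T^\lambda(f)|\le2\Pr_g[f(gT)\text{ is nonconstant}]=O(\cE_T(f))$.

\paragraph{The spectral cost.}
View $\Psi$ as a function of $y=(x_a-x_1)_{a\ge2}\in\R^{k-1}$. It is continuous, homogeneous of degree two, and $\Theta(|y|^2)$. Choose a continuous $\beta\ge0$ supported on $[1/2,2]$ with $\sum_{j\in\Z}\beta(2^{-j}r)=1$ for all $r>0$. Let $\Phi_0(y)=\beta(|y|)\Psi(y)$. We claim that for each $\eta'>0$ there is a trigonometric polynomial $\Phi$ with
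\begin{equation}\label{eq:trig}
|\Phi(y)-\Phi_0(y)|\le\eta'\min\{|y|,|y|^3\}\qquad\text{for all }y.
\end{equation}

To see this, take $A\ge10$ and let $\Phi_1$ be the periodization of $\Phi_0$ by $A\Z^{k-1}$. Let $\omega(y)=(\sum_a(1-\cos(2\pi y_a/A)))^2$. The function $\Phi_1$ vanishes near the zeros of $\omega$, so $\Phi_1/\omega$ extends to a continuous periodic function. Approximate it within $1/A$ by a trigonometric polynomial $\Theta$, and set $\Phi=\omega\Theta$. Then $|\Phi-\Phi_1|=O(A^{-1}\min\{1,|y|^4\})$. Also $\Phi_1-\Phi_0$ is $O(1)$ and vanishes for $|y|<A-2$. A large $A$ gives \eqref{eq:trig}.

Since $\cE_H(f)=1$ and $w_T\ge1$, every hyperedge has $|y|=O(\sqrt N)$. Choose $J=O(\log(N/\eta))$ so that $2^J$ exceeds this bound and so that $\Psi(y)\le\eta\zeta$ whenever $|y|\le2^{-J}$. The sum $\sum_{|j|\le J}4^j\Phi_0(2^{-j}y)$ lies in $[0,\Psi(y)]$, and it equals $\Psi(y)$ for $2^{-J}\le|y|\le2^J$. Moreover, $\sum_{j\in\Z}\min\{2^j|y|,2^{-j}|y|^3\}\le4|y|^2$. With $\eta'$ a small multiple of $\eta$, every hyperedge therefore satisfies
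\[
\Big|\Psi(y)-\sum_{|j|\le J}4^j\Phi(2^{-j}y)\Big|\le\eta\big(\Psi(y)+\zeta\big).
\]
As $\Phi(0)=0$, we can write $\Phi$ as a combination of $O_\eta(1)$ functions $1-e^{\mathrm i\langle\lambda,x\rangle}$ with $\sum_a\lambda_a=0$. Averaging over $g$ gives the first inequality of the lemma.

For the second, note that $\E_g\langle\lambda,f(gT)\rangle=0$ and $|1-e^{\mathrm iu}+\mathrm iu|\le u^2/2$. Hence
\[
4^j\,|\psi_T^{2^{-j}\lambda}(f)|\le\tfrac12\E_g\langle\lambda,f(gT)\rangle^2=O_\eta(\cE_T(f)).
\]
Summing over the $O_\eta(\log N)$ terms completes the proof.
\end{proof}

\subsection{Sparsifiers on Every Group}

We now apply sensitivity sampling in the style of \cite{LS10}.

\begin{algorithm}\label{alg}
The input is $H$, $\eps$, and a parameter $D\ge\log N$.
\begin{enumerate}
\item Compute the numbers $\sigma_T$ of Lemma~\ref{lem:imp}.
\item Set $p_T=\min\{1,C_1D\sigma_T/\eps^2\}$, where $C_1$ is a large constant.
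\item Keep each $T$ independently with probability $p_T$, and give it weight $w_T/p_T$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\eps\ge N^{-k}$, since otherwise we can keep all generators. Apply Lemma~\ref{lem:expand} with $\eta=\eps/1000$. Apply Lemma~\ref{lem:net} to each $\lambda^j$ with $\delta=\eta/B$ and $M=2+\sum_j|c_j|/\zeta$, and take the common refinement of the partitions. This divides $\cF$ into at most $e^D$ classes, where we may take
\[
D=O\big(\Lambda_q(G,c\eps)\log^3N\big)\qquad\text{or}\qquad D=O_\eps\big(\Lambda_k(G,c_\eps/\log N)\log^4N\big)
\]
in the two cases of the theorem.

Let $f,f'$ lie in one class and let $\Delta=|\cE_T(f)-\cE_T(f')|$. The two lemmas give
\[
\Delta\le\eta(\cE_T(f)+\zeta)+\eta(\cE_T(f')+\zeta)+\delta(B\cE_T(f)+\zeta)\le3\eta(\cE_T(f)+\zeta)+\eta\Delta,
\]
and so
\begin{equation}\label{eq:class}
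|\cE_T(f)-\cE_T(f')|\le6\eta\big(\cE_T(f)+\zeta\big)\qquad\text{for all }T\in S.
\end{equation}

Run Algorithm~\ref{alg}. By Lemma~\ref{lem:imp} and a Chernoff bound, its output has size $O(D\log^3N/\eps^2)$ with high probability. Fix one representative $f$ of each class. The energy $\cE_{\wt H}(f)$ has mean $\cE_H(f)$, and each of its nondeterministic summands lies in $[0,\eps^2\cE_H(f)/(C_1D)]$. By Bernstein's inequality,
\[
|\cE_{\wt H}(f)-\cE_H(f)|\le\frac{\eps}{10}\,\cE_H(f)
\]
except with probability $e^{-3D}$. With high probability this holds for all representatives.

Now let $f'\in\cF$ have representative $f$. Since $p_T\ge N^{-k}$, the sampled weights sum to at most $N^k\sum_Tw_T$. Summing \eqref{eq:class} against $w$ and against $\wt w$, and using \eqref{eq:zeta}, we get
\[
|\cE_H(f')-\cE_H(f)|\le12\eta\,\cE_H(f),\qquad|\cE_{\wt H}(f')-\cE_{\wt H}(f)|\le13\eta\,\cE_H(f).
\]
It follows that $|\cE_{\wt H}(f')-\cE_H(f')|\le\frac\eps4\cE_H(f')$, so $\wt H$ is a $(1+\eps)$-sparsifier. The partition appears only in the analysis. The algorithm needs just an upper bound on $D$.
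\end{proof}

\section{Sparsification Lower Bounds}

\subsection{From Codes to Hypergraphs}

To use a code, we must merge its $q$ tables into one function and isolate one term of the cost. A constant-size group does both jobs.

\begin{claim}\label{clm:gadget}
Let $\Sigma$ be finite, and let $\nu$ be a distribution on $\Sigma^k$ with rational probabilities whose $k$ marginals are equal. There are a finite group $R$, elements $r_1,\dots,r_k\in R$, and a map $h:R\to\Sigma$ such that $(h(xr_1),\dots,h(xr_k))$ has law $\nu$ for uniform $x\in R$.
\end{claim}

\begin{proof}
Realize $\nu$ by maps $\phi_1,\dots,\phi_k:\Omega\to\Sigma$ on a finite set with the uniform measure. The marginals agree, so there are permutations $r_a$ of $\Omega$ with $\phi_1\circ r_a^{-1}=\phi_a$. Take $R=\mathrm{Sym}(\Omega)$, fix $o\in\Omega$, and put $h(x)=\phi_1(x^{-1}o)$. Then $h(xr_a)=\phi_a(x^{-1}o)$, and $x^{-1}o$ is uniform.
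\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first choose maps $v_a:\{\pm1\}\to\R$ so that $Q(z)=\Psi(v_1(z_1),\dots,v_k(z_k))$ has a nonzero Fourier coefficient $\widehat Q(U)$ with $|U|=q$. For a splitting function, take $v_a(z)=(1-z)/2$. For the spectral cost, take the same maps but negate $v_1$. In terms of the bits $x_a=(1-z_a)/2$, this gives $Q=(x_1+\mathrm{OR}(x_2,\dots,x_k))^2$, which has degree $k$.

Identify $[k]$ with $\Z_k$, and define $\nu$ on $(\Z_k\times\{\pm1\})^k$ as follows. Choose $\rho\in\Z_k$ uniformly. If $\rho\ne0$, choose $z\in\{\pm1\}^k$ uniformly. If $\rho=0$, choose $z$ uniformly subject to $\prod_{a\in U}z_a=1$. Give position $a$ the label $(a+\rho,z_a)$. Since $q\ge2$, all marginals are uniform. Let $R,r_a,h$ be given by Claim~\ref{clm:gadget}.

Take a Cayley code over $G$ with $K=\Lambda_q(G,\delta)$ tuples, and index its queries and tables by $U$. For $a\notin U$ put $t_{i,a}=1$ and $F_a\equiv1$. Let $H$ have the $K$ generators $((t_{i,a},r_a))_{a\in[k]}$. Given tables $F$, define
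\[
f(g,x)=v_j\big(zF_j(g)\big),\qquad\text{where }h(x)=(j,z).
\]
When $\rho\ne0$, the uniform signs hide the tables completely. When $\rho=0$, averaging over $z$ leaves only the Fourier coefficients at $\emptyset$ and $U$. The energy of the $i$th generator is therefore
\[
\kappa+\kappa'y_i,\qquad\text{where }y_i=\E_g\prod_{a\in U}F_a(gt_{i,a}).
\]
Here $\kappa'=\widehat Q(U)/k\ne0$, and $\kappa\ge|\kappa'|$ depends only on $\Psi$.

The inequalities defining a sparsifier are affine in $y$. They thus hold on the whole correlation body, which contains $[-\delta,\delta]^K$ by Claim~\ref{clm:cube}. Suppose a $(1+\eps)$-sparsifier keeps a set $I$ of fewer than $K/2$ generators. Compare $y=0$ with the vector that is $0$ on $I$ and $\delta\,\mathrm{sign}(\kappa')$ elsewhere. The sparsifier gives both the same value. Their values in $H$ differ by a factor of at least $1+|\kappa'|\delta/(2\kappa)$, which must then be at most $(1+\eps)^2\le1+3\eps$. This fails for $\delta=C\eps$ with $C=7\kappa/|\kappa'|$.
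\end{proof}

\subsection{Matching Vectors}

We need the following form of the construction of \cite{BBR94,Gro00}, and include its short proof.

\begin{lemma}\label{lem:mv}
Fix distinct primes $p_1,p_2$. For every $m\ge2$ there are an index set of size $K\ge m^m$, a dimension $h\le\exp(O(\sqrt m\log m))$, distinct vectors $v_I\in\{0,1\}^h$, and vectors $u_J^1,u_J^2\in\Z^h$ with the following property. For all indices $I,J$, the residues $\langle u_J^1,v_I\rangle\bmod p_1$ and $\langle u_J^2,v_I\rangle\bmod p_2$ lie in $\{0,1\}$, and both equal $1$ if and only if $I=J$. Moreover, all $v_I$ have first coordinate $1$.
\end{lemma}

\begin{proof}
The indices are the $m$-element subsets of $[m^2]$. Let $Q_s$ be the least power of $p_s$ exceeding $\sqrt m$. The coordinates are the subsets $X\subseteq[m^2]$ with $|X|<\max\{Q_1,Q_2\}$, starting with $\emptyset$. Put $v_I(X)=\mathbf 1[X\subseteq I]$.

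By Lucas's theorem, the functions $x\mapsto\binom xj\bmod p_s$ for $0\le j<Q_s$ have period $Q_s$. Their values on $0\le x<Q_s$ form a unitriangular matrix. So there are integers $a_j$, zero for $j\ge Q_s$, with $\sum_ja_j\binom xj\equiv\mathbf 1[x\equiv m\bmod Q_s]\pmod{p_s}$. Put $u_J^s(X)=a_{|X|}\mathbf 1[X\subseteq J]$. Then
\[
\langle u_J^s,v_I\rangle\equiv\mathbf 1\big[\,|I\cap J|\equiv m\bmod Q_s\,\big]\pmod{p_s}.
\]
Since $Q_1Q_2>m$, both indicators equal $1$ exactly when $|I\cap J|=m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part 1 follows from Theorem~\ref{thm:upper} and \eqref{eq:ldc}. Part 3 follows from Theorems~\ref{thm:upper} and~\ref{thm:converse}.

For part 2, we check that Efremenko's three-query code is a Cayley code. He showed \cite{Efr12} that there are $\gamma\in\F_{512}$ of order $511=7\cdot73$ and a trinomial $\sum_{a=1}^3c_aX^{d_a}$ over $\F_{512}$ that equals $1$ at $X=1$ and vanishes at $\gamma,\gamma^{147},\gamma^{365}$.

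Apply Lemma~\ref{lem:mv} with the primes $7$ and $73$. Define $u_J\in\Z_{511}^h$ by $u_J\equiv e_1-u_J^s\pmod{p_s}$ for $s=1,2$. Then $\langle u_J,v_I\rangle$ is $0$ for $I=J$ and lies in $\{1,147,365\}$ otherwise. For $b\in\{0,1\}^K$, let $C_b(x)=\sum_Jb_J\gamma^{\langle u_J,x\rangle}$. We have
\[
\sum_{a=1}^3c_aC_b(x+d_av_I)=b_I\gamma^{\langle u_I,x\rangle}.
\]
Choose $\xi\in\F_{512}$ uniformly and use the tables $F_a=(-1)^{\mathrm{Tr}(\xi c_aC_b)}$. Their expected correlation on the tuple $(d_av_I)_{a\le3}$ is $1-b_I$. So the correlation body $\frac12$-shatters all $K$ coordinates. Padding with constant tables gives $\Lambda_q(\Z_{511}^h,1/2)\ge m^m$ for all $q\ge3$.

Now apply Theorem~\ref{thm:converse} with $\eps=1/(2C)$. The resulting group has $\log\log N=O(\sqrt m\log m)$, so $m\log m=\Omega((\log\log N)^2/\log\log\log N)$.
\end{proof}

\subsection{A Sharp Threshold on Cyclic Groups}

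\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For part 1, consider the splitting function $|x|(k-|x|)$, where $|x|$ is the Hamming weight. It has order two, so it has $(1+\eps)$-sparsifiers of polylogarithmic size by Corollary~\ref{cor:main}. On nonconstant strings it lies between $k-1$ and $\lfloor k^2/4\rfloor$. The same weights therefore preserve cuts within a factor $(1+\eps)\lfloor k^2/4\rfloor/(k-1)$.

For part 2, let $p$ be a large odd prime depending only on $r$ and $\alpha$. Apply Lemma~\ref{lem:mv} with $p_1=2$ and $p_2=p$.

\paragraph{Prescribing parities.}
Let $\pi(t)$ be the parity of the representative of $t\bmod p$ in $\{0,\dots,p-1\}$. Thus $\pi(t+1)\ne\pi(t)$ unless $t\equiv-1\pmod p$. For $b\in\{0,1\}^K$, define a Boolean function on $\Z^h\times\Z^h\times\Z^5$ by
\[
f_b(x,y,z)=\sum_Jb_J\,\langle u_J^1,x\rangle\,\pi\big(\langle u_J^2,y\rangle\big)+z_1z_3+z_2z_4+z_5\pmod2.
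\]
It has period $2p$ in every coordinate. Let $s_I=(v_I,0,e_1)$ and $s_I'=(0,v_I,e_2)$, and let $P_I$ be the parallelogram $(0,s_I,s_I',s_I+s_I')$.

Choose $(x,y,z)$ uniformly modulo $2p$, and consider the four values of $f_b$ on $(x,y,z)+P_I$. Their sum modulo $2$ is
\[
\sum_Jb_J\,\langle u_J^1,v_I\rangle\Big(\pi\big(\langle u_J^2,y\rangle+\langle u_J^2,v_I\rangle\big)-\pi\big(\langle u_J^2,y\rangle\big)\Big).
\]
For $J\ne I$, one of the two factors following $b_J$ vanishes modulo $2$. The term $J=I$ equals $b_I$ unless $\langle u_I^2,y\rangle\equiv-1\pmod p$. This event has probability $1/p$, because $u_I^2\not\equiv0\pmod p$.

Given the other coordinates, $z_3,z_4,z_5$ add a uniformly random affine function on $\F_2^2$ to the four values. These affine functions are exactly the strings of even parity. So if $b_I=0$, the four values form a uniform even string. If $b_I=1$, they form an odd string with probability $1-1/p$.

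\paragraph{Taking products.}
Let $n=r(2h+5)$. On $\Z^n$, consider the function $f_b^{\otimes r}(\xi_1,\dots,\xi_r)=\prod_jf_b(\xi_j)$ and the tuples $T_I=P_I^r$. Each $T_I$ consists of $4^r$ distinct points of $\{0,1\}^n$. A translate of $T_I$ is cut exactly when all $r$ four-bit strings are nonzero and not all of them equal $1111$. For a random translate, this has probability
\[
\theta:=(7/8)^r-(1/8)^r\quad\text{if }b_I=0,\qquad\text{and at least }1-r/p\quad\text{if }b_I=1.
\]

\paragraph{Moving to $\Z_N$.}
Let $A=2pn$ and assume $N\ge pA^n$. Map $t\in\{0,1\}^n$ to $\sum_jt_jA^{j-1}\in\Z_N$, and let $H$ be generated by the images of the $K$ tuples $T_I$. For $g\in\{0,\dots,N-1\}$, define $\bar f_b(g)$ by applying $f_b^{\otimes r}$ to the lowest $n$ digits of $g$ in base $A$.

With probability at least $1-1/p$ we have $g<A^n\lfloor N/A^n\rfloor$. Given this, the digits are independent and uniform, and hence also uniform modulo $2p$. Except with probability $n/A\le1/p$, none of them equals $A-1$. In that case, adding a point of $T_I$ causes no carry and no wraparound. So the cut probabilities change by at most $2/p$. With $\eta=(r+2)/p$, we obtain
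\[
\cE_{T_I}(\bar f_b)\le\theta+\eta\quad\text{if }b_I=0,\qquad\cE_{T_I}(\bar f_b)\ge1-\eta\quad\text{if }b_I=1.
\]

\paragraph{Defeating a small sparsifier.}
Suppose an $\alpha$-sparsifier keeps at most $\eta K$ generators, with total weight $W$. Let $b$ be first the indicator of the kept generators, and then its complement. These two cuts give
\[
W(1-\eta)\le\alpha K(\theta+2\eta)\qquad\text{and}\qquad K(1-\eta)^2\le\alpha W(\theta+\eta).
\]
Therefore
\[
\alpha^2\ge\frac{(1-\eta)^3}{(\theta+\eta)(\theta+2\eta)}.
\]
Since $\alpha<1/\theta$, this is false when $p$ is large enough. Every $\alpha$-sparsifier thus has size greater than $\eta K\ge\eta m^m$.

Finally, $\log\log(pA^n)=O(\sqrt m\log m)$. For all large $N$, the condition $N\ge pA^n$ holds with $m=\lfloor(c\log\log N/\log\log\log N)^2\rfloor$, where $c>0$ is a small constant. This choice gives the stated bound.
\end{proof}

\end{document}
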